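\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,theorem,enumerate}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\operatorname{\mathbb{E}}}
\newcommand{\PP}{\operatorname{\mathbb{P}}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\bone}{{\boldsymbol{1}}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cQ}{{\mathcal Q}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\vare}{\varepsilon}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\proofend}{\hfill\mbox{$\Box$}}

\numberwithin{equation}{section}
\theoremstyle{change} \theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[section]
\newtheorem{Thm}[Lem]{Theorem.}
\newtheorem{Cor}[Lem]{Corollary.}
\newtheorem{Def}[Lem]{Definition.}
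\theorembodyfont{\rm}
\newtheorem{Rem}[Lem]{Remark.}
\newtheorem{Ex}[Lem]{Example.}

\begin{document}

\begin{center}
{\bfseries\Large A distribution-free law of the iterated logarithm\\[1mm] for internal and monotone means}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\renewcommand{\thefootnote}{}
\footnote{\textit{2020 Mathematics Subject Classifications\/}: 60F15, 60E15, 26E60, 62G30.}
\footnote{\textit{Key words and phrases\/}: deviation mean, internal mean, monotone statistical functional, law of the iterated logarithm, maximal inequality.}}

\begin{abstract}
We show that a law of the iterated logarithm follows from the axioms of a mean, with no assumption on the underlying distribution. Let $\mu_n$ be a symmetric mean of the first $n$ terms of a sequence of independent and identically distributed random variables. Let $p_n$ be the probability that an independent copy of $\mu_n$ is at least the observed value, and let $\Lambda:=\limsup_n \ln(1/p_n)/\ln\ln n$. Unless $\mu_n$ has large atoms, $\Lambda\geq1$. We prove that $\Lambda\leq 2$ for every internal mean, in particular for every deviation mean, and that $\Lambda\leq3$ for every increasing and repetition invariant mean. Each of the constants $1$, $2$ and $3$ is attained. For the first class we also give necessary and sufficient series conditions for the strong law of large numbers and for the law of the iterated logarithm. For the second class we show that trimming reduces the upper bound to $1$, and that a central limit theorem holds for almost every distribution with a positive continuous density on a compact interval.
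\end{abstract}

\section{Introduction}

A mean can be specified by a formula or, as in Kolmogorov's description \cite{Kol} of quasi-arithmetic means, by a list of properties. Limit theorems for means of independent and identically distributed (i.i.d.) random variables have usually started from a formula. De Carvalho \cite{Car} treated quasi-arithmetic means, Barczy and Burai \cite{BarBur} treated Bajraktarevi\'c means, and Barczy and P\'ales \cite{BarPal} treated the deviation means of Dar\'oczy. The last paper asks whether such means centralize as the arithmetic mean does, and it ends by proposing to go beyond deviation means. Here we ask what the axioms of a mean imply by themselves. It turns out that either of two classical axioms forces a law of the iterated logarithm for every distribution, and we find the best constants.

Throughout, $I\subset\RR$ is a nondegenerate interval. A sample is a nonempty finite sequence $x$ in $I$, and $(x,y)$ is the concatenation of two samples. We write $F_x(t)$ for the proportion of entries of $x$ that are at most $t$. The corresponding left-continuous quantile function on $[0,1]$ is $F_x^{-1}$, with $F_x^{-1}(0):=\min x$. The standard normal distribution function is $\Phi$. The positive constants $C$ and $c$ may change from line to line.

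\begin{Def}[Mean]
A mean on $I$ is a function $M:\bigcup_{n\in\NN}I^n\to I$ which is symmetric and Borel measurable on each $I^n$ and satisfies $\min x\leq M(x)\leq\max x$.
\end{Def}

\begin{Def}[Internal mean]
A mean $M$ is internal if, for all samples $x$ and $y$,
\[
 \min(M(x),M(y))\leq M(x,y)\leq\max(M(x),M(y)).
\]
\end{Def}

\begin{Def}[Monotone mean]
A mean $M$ is monotone if it is nondecreasing in each variable and repetition invariant, that is, $M(x,\ldots,x)=M(x)$ for every sample $x$.
\end{Def}

By repeating two samples until they have equal length and sorting them, one sees that $M$ is monotone if and only if
\begin{equation}\label{st}
 F_x\geq F_y\quad\text{implies}\quad M(x)\leq M(y).
\end{equation}

\begin{Rem}
A deviation is a function $D:I^2\to\RR$ which vanishes on the diagonal and is continuous and strictly decreasing in its second variable. We take it to be Borel measurable in the first variable. Its deviation mean is the root $t$ of $\sum_iD(x_i,t)=0$, which is Borel measurable by \cite[Lemma 2.2]{BarPal}. Adding the equations of two samples shows that every deviation mean is internal. It need not be monotone, as $\sum x_i^2/\sum x_i$ on $(0,\infty)$ shows.

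The monotone means include the quasi-arithmetic means, the averages $\int F_x^{-1}\dd\nu$ for probability measures $\nu$ on $[0,1]$, and the median of the $n^2$ pairwise averages. Averages, maxima and minima of monotone means are monotone. They need not be internal, see \cite[Example 2.9]{BarPal2}.
\proofend
\end{Rem}

Our starting point is the following result \cite[Theorem 5.1]{BarPal}.

\begin{Thm}[Barczy and P\'ales]\label{Thm_BP}
Let $\mu_n$ be the deviation mean of i.i.d.\ variables $\xi_1,\ldots,\xi_n$. Suppose that $\EE D(\xi_1,t)$ is finite near an interior point $t_0$ of $I$ and vanishes at $t_0$. Suppose also that $D$ is differentiable in its second variable at $t_0$, with the remainder bound (iii') of \cite[Theorem 5.1]{BarPal}, and that the two expectations below are positive and finite. Then, almost surely,
\[
 \limsup_{n\to\infty}\frac{\mu_n-t_0}{\sqrt{2n^{-1}\ln\ln n}}
 =\frac{\sqrt{\EE(D(\xi_1,t_0)^2)}}{\EE(-\partial_2D(\xi_1,t_0))}.
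\]
\end{Thm}

Earlier laws for M-estimators and statistical functionals, such as those of Boos and Serfling \cite{BooSer} and He and Wang \cite{HeWan}, also rest on a linearization. For sums, infinite variances are covered by Klass \cite{Kla}, Pruitt \cite{Pru} and Einmahl and Li \cite{EinLi}, whose methods use additivity. Closest to us in generality are Manole and Ramdas \cite{ManRam}. They use reverse submartingales to prove an upper law of the iterated logarithm for convex divergences of the empirical distribution, under a sub-Gaussian assumption. Ferger \cite{Fer} has maximal inequalities for convex M-estimators under boundedness or moment conditions.

Our axioms are preserved by every increasing homeomorphism of the scale, so it is natural to measure $\mu_n$ against its own quantiles. For maxima this point of view is classical, see Robbins and Siegmund \cite{RobSie}, and Chover's law \cite{Cho} for stable sums can be read in the same way. Suppose for the moment that $\mu_n$ has a continuous distribution, and let $\zeta_n$ be the increasing transform of $\mu_n$ which is standard normal. Our main result, Theorem \ref{Thm_main}, then says that almost surely
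\begin{equation}\label{normal}
 1\leq\limsup_{n\to\infty}\frac{\zeta_n}{\sqrt{2\ln\ln n}}\leq
 \begin{cases}\sqrt2&\text{if the mean is internal,}\\ \sqrt3&\text{if the mean is monotone.}\end{cases}
\end{equation}
No moments, no smoothness of the mean and no convergence of $\mu_n$ are assumed. In the general formulation, which allows atoms, all three constants are attained.

Section \ref{sec_tail} states the main theorem and proves the lower bound. Section \ref{sec_int} treats internal means by a separation argument and a doubling of the sample. It also gives a series criterion for laws of the form of Theorem \ref{Thm_BP}. Section \ref{sec_mon} treats monotone means. There we construct a single random sample which stochastically dominates samples of many different sizes, and we estimate its likelihood ratio. Section \ref{sec_clt} deduces a central limit theorem for almost every regular distribution from a differentiability theorem of Borwein and Wang. Section \ref{sec_ex} contains the extremal examples. Two standard tools are proved in the appendix.

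\section{Tail probability of a mean}\label{sec_tail}

From now on $M$ is a mean on $I$, $(\xi_n)_{n\in\NN}$ is an arbitrary i.i.d.\ sequence with values in $I$, and $\mu_n:=M(\xi_1,\ldots,\xi_n)$.

\begin{Def}
Let $p_n$ and $p_n^-$ be the values at $t=\mu_n$ of the functions $t\mapsto\PP(\mu_n\geq t)$ and $t\mapsto\PP(\mu_n>t)$, respectively. Put
\[
 \Lambda:=\limsup_{n\to\infty}\frac{\ln(1/p_n)}{\ln\ln n}.
\]
\end{Def}

In statistical terms, $p_n$ is the exact one-sided $p$-value of $\mu_n$. By the Hewitt--Savage law, $\Lambda$ is almost surely constant. An upper half-line is a set of the form $(t,\infty)$ or $[t,\infty)$. For $\delta\in(0,1)$, the set $T_n(\delta):=\{t:\PP(\mu_n\geq t)\leq\delta\}$ is an upper half-line, and
\begin{equation}\label{unif}
 \{p_n\leq\delta\}=\{\mu_n\in T_n(\delta)\},\qquad
 \PP(p_n\leq\delta)\leq\delta\leq\PP(p_n^-\leq\delta).
\end{equation}

\begin{Thm}\label{Thm_main}
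\begin{enumerate}[(i)]
\item For every mean, almost surely $p_n^-\leq1/\ln n$ for infinitely many $n$. Hence $\Lambda\geq1$ whenever
\begin{equation}\label{atoms}
 \sup_{t\in\RR}\PP(\mu_n=t)=O(1/\ln n).
\end{equation}
\item If $M$ is internal, then $\Lambda\leq2$ for every distribution.
\item If $M$ is monotone, then $\Lambda\leq3$ for every distribution.
\item The constants are best possible. The arithmetic mean of normal variables has $\Lambda=1$. There is a distribution on $[1,\infty)$ for which some strictly increasing deviation mean has $\Lambda=2$ and some continuous monotone mean has $\Lambda=3$.
\end{enumerate}
\end{Thm}

\noindent{\bf Proof.}
By \eqref{unif}, the probabilities of the events $\{p_n^-\leq1/\ln n\}$ have a divergent sum along $n=2^k$, $k\geq2$. Lemma \ref{Lem_BC} shows that infinitely many of them occur. Since $p_n-p_n^-$ is at most the left side of \eqref{atoms}, (i) follows. Parts (ii) and (iii) are proved in Theorems \ref{Thm_int} and \ref{Thm_mon}. The first claim of (iv) is the classical law of the iterated logarithm, and the other two are Examples \ref{Ex_2} and \ref{Ex_3}.
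\proofend

Since $\ln\Phi(-z)\sim-z^2/2$ as $z\to\infty$, the theorem gives \eqref{normal}. The reflected mean $x\mapsto-M(-x)$ satisfies the same axioms as $M$, so every result has a counterpart for lower tails. In particular, a weak bound at each fixed sample size becomes an almost sure statement.

\begin{Cor}
Let $J_n$ be arbitrary intervals such that $\PP(\mu_n\notin J_n)\leq(\ln n)^{-\gamma}$ for all large $n$. If $M$ is internal and $\gamma>2$, or if $M$ is monotone and $\gamma>3$, then almost surely $\mu_n\in J_n$ for all large $n$.
\end{Cor}

\noindent{\bf Proof.}
If $\mu_n$ lies above $J_n$, then $p_n\leq(\ln n)^{-\gamma}$. Apply Theorem \ref{Thm_main} to $M$ and to its reflection.
\proofend

\begin{Rem}
Some condition like \eqref{atoms} is needed, since $p_n=1$ when $\xi_1$ is constant. It holds if $M$ is strictly increasing in each variable and $\xi_1$ is not constant. To see this, choose each $\xi_i$ by a fair coin from two independent copies. Condition on the copies, and suppose that $K$ of the $n$ pairs consist of distinct values. The outcomes of these $K$ coins which give $\mu_n=t$ form an antichain. By Sperner's theorem their probability is at most $C(K+1)^{-1/2}$, and this has expectation $O(n^{-1/2})$.
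\proofend
\end{Rem}

\begin{Rem}
The proofs of (i)--(iii) do not use the inequality $\min x\leq M(x)\leq\max x$. Thus (iii) holds for every measurable functional of the empirical distribution which respects the stochastic order. Parts (i) and (ii) and all of Section \ref{sec_int} hold for observations in any measurable space. They therefore cover all measurable generalized $\psi$-estimators, which are internal by \cite[Theorem 2.6]{BarPal2}.
\proofend
\end{Rem}

\section{Law of the iterated logarithm for internal means}\label{sec_int}

In this section $M$ is internal. For the arithmetic mean, the first lemma is a weak form of the Manickam--Mikl\'os--Singhi problem on nonnegative subsums, see \cite{AHS}. The idea of separating the level sets of an internal mean by an additive function is due to P\'ales, see \cite{BarPal2}.

\begin{Lem}\label{Lem_sub}
Let $T$ be an upper half-line, and let $x\in I^n$ satisfy $M(x)\in T$. Let $1\leq m<n$ and $\rho:=m/n$. Then the proportion of $m$-element sets $S\subset\{1,\ldots,n\}$ for which the subsample $x_S$ satisfies $M(x_S)\in T$ is at least $\rho(1-\rho)^2/16$.
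\end{Lem}

\noindent{\bf Proof.}
Let $\cB$ be the family of $m$-element sets with $M(x_S)\notin T$. We may suppose that it is nonempty. Assume that $(\rho,\ldots,\rho)$ is a convex combination of the vectors $\bone_S$, $S\in\cB$. The coefficients solve a linear system of equations and inequalities with rational data, so they can be taken rational. Clearing denominators, we find a concatenation of samples $x_S$, $S\in\cB$, which is a rearrangement of $(x,\ldots,x)$. By internality, its mean both lies outside $T$ and equals $M(x)$. This is a contradiction.

Hence there is $a\in\RR^n$ with $\sum_{i\in S}a_i<\rho\sum_ia_i$ for all $S\in\cB$. Adding a constant to the $a_i$ and rescaling, we may assume that $\sum a_i=0$ and $\sum a_i^2=1$. Let $Y:=\sum_{i\in S}a_i$, where $S$ is a uniformly chosen $m$-element set. Then $\EE Y=0$ and $\EE Y^2=\rho(1-\rho)n/(n-1)$. The expectation of a convex function of a sum is no larger under sampling without replacement than under sampling with replacement \cite[Theorem 4]{Hoe}. Thus $\EE Y^4\leq\rho+3\rho^2\leq4\rho$. By H\"older's inequality, $(\EE|Y|)^2\geq(\EE Y^2)^3/\EE Y^4$. Since $\EE Y^+=\EE|Y|/2$, we get
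\[
 \PP(S\notin\cB)\geq\PP(Y>0)\geq\frac{(\EE Y^+)^2}{\EE Y^2}
 \geq\frac{(\EE Y^2)^2}{4\EE Y^4}\geq\frac{\rho(1-\rho)^2}{16}.
\]
\proofend

\begin{Lem}\label{Lem_max}
If $T$ is an upper half-line, $m\in\NN$ and $m<a\leq b$, then
\[
 \PP(\mu_n\in T\text{ for some }n\in[a,b])\leq\frac{16\,b}{m(1-m/a)^2}\,\PP(\mu_m\in T).
\]
\end{Lem}

\noindent{\bf Proof.}
Let $E_n$ be the event that $n$ is the last index in $[a,b]$ with $\mu_n\in T$. It is invariant under permutations of $\xi_1,\ldots,\xi_n$. Averaging over these permutations and using Lemma \ref{Lem_sub}, we obtain
\[
 \PP(E_n\cap\{\mu_m\in T\})\geq\frac{m}{16\,b}\Big(1-\frac ma\Big)^2\PP(E_n).
\]
Now sum over $n$.
\proofend

\begin{Thm}\label{Thm_int}
For every internal mean, every distribution, $N\in\NN$ and $\delta\in(0,1)$,
\[
 \PP\Big(\min_{N\leq n\leq3N/2}p_n\leq\delta\Big)\leq28\sqrt\delta.
\]
Consequently, $\Lambda\leq2$.
\end{Thm}

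\noindent{\bf Proof.}
Let $J:=[N,3N/2]\cap\NN$, and let $T=T_m(\delta)$ be the largest of the half-lines $T_n(\delta)$, $n\in J$. Then $\PP(\mu_m\in T)\leq\delta$, and the probability to be estimated is at most
\[
 \beta:=\PP(\mu_n\in T\text{ for some }n\in J).
\]
Restart the sequence at the first such index $n$. With conditional probability $\beta$, there is $n'\in J$ with $M(\xi_{n+1},\ldots,\xi_{n+n'})\in T$. Internality then gives $\mu_{n+n'}\in T$, where $2N\leq n+n'\leq3N$. By Lemma \ref{Lem_max}, $\beta^2\leq16\cdot3\cdot16\,\delta<28^2\delta$.

For the last claim, take $N=\lceil(4/3)^k\rceil$ and $\delta=(\ln N)^{-\gamma}$ with $\gamma>2$. These blocks cover all large integers, and the bounds are summable in $k$. The Borel--Cantelli lemma gives $\Lambda\leq\gamma$.
\proofend

The same lemmas determine the exact upper limit under any regular norming. For sums, criteria of this kind go back to Spitzer \cite{Spi}, whose combinatorial lemma was extended to general mean value functions by Brunk \cite{Bru}.

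\begin{Thm}\label{Thm_series}
Let $M$ be internal, let $\theta\in\RR$, and let $a_n>0$ satisfy
\[
 \lim_{b\downarrow1}\ \limsup_{n\to\infty}\max_{n\leq m\leq bn}|a_m/a_n-1|=0.
\]
Then, for every distribution, almost surely
\[
 \limsup_{n\to\infty}\frac{\mu_n-\theta}{a_n}
 =\inf\Big\{y\in\RR:\sum_{n=1}^\infty\frac1n\PP(\mu_n>\theta+ya_n)<\infty\Big\},
\]
where $\inf\emptyset:=\infty$. In particular, $\mu_n\to\theta$ almost surely if and only if $\sum_nn^{-1}\PP(|\mu_n-\theta|>\vare)<\infty$ for all $\vare>0$.
\end{Thm}

\noindent{\bf Proof.}
Fix $y$, and put $A_n:=\{\mu_n>\theta+ya_n\}$. Suppose first that the series diverges. Let $n_k$ maximize $\PP(A_n)$ on $[2^k,2^{k+1})$. Then $\sum\PP(A_{n_k})$ diverges over the even or over the odd $k$. By Lemma \ref{Lem_BC}, the upper limit is at least $y$.

Suppose next that the series converges, and let $y'>y$. Choose $b>1$ such that $ya_m\leq y'a_n$ whenever $k$ is large and $b^k\leq m\leq n\leq b^{k+3}$. Let $m_k$ minimize $\PP(A_m)$ on $[b^k,b^{k+1})$, so that $\sum_k\PP(A_{m_k})<\infty$. By Lemma \ref{Lem_max},
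\[
 \PP\big(\mu_n>\theta+ya_{m_k}\text{ for some }n\in[b^{k+2},b^{k+3}]\big)\leq C\PP(A_{m_k}).
\]
The Borel--Cantelli lemma shows that the upper limit is at most $y'$. For the last claim, take $a_n=1$ and use reflection.
\proofend

\section{Law of the iterated logarithm for monotone means}\label{sec_mon}

\begin{Thm}\label{Thm_mon}
For each $\gamma>3$ there are $C,\vare>0$ such that, for every monotone mean, every distribution and every integer $N\geq3$,
\begin{equation}\label{mon_max}
 \PP\Big(\min_{N\leq n\leq2N}p_n\leq(\ln N)^{-\gamma}\Big)\leq C(\ln N)^{-1-\vare}.
\end{equation}
Consequently, $\Lambda\leq3$.
\end{Thm}

\noindent{\bf Proof.}
The last claim follows by summing \eqref{mon_max} over $N=2^k$. To prove \eqref{mon_max}, we may suppose that $N$ is large. We may also write $\xi_i=Q(U_i)$, where the $U_i$ are independent and uniform on $(0,1)$, and $Q:(0,1)\to I$ is the quantile function of $\xi_1$. The function $M^*(u_1,\ldots,u_n):=M(Q(u_1),\ldots,Q(u_n))$ satisfies \eqref{st}. Let $F_n$ be the empirical distribution function of $U_1,\ldots,U_n$, and put
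\[
 \alpha_n(u):=n(F_n(u)-u),\qquad \bar u:=\min(u,1-u).
\]
Choose $\vare\in(0,1)$ with $\gamma(1-\vare)\geq3+4\vare$, and set
\[
 L:=\ln N,\quad\delta:=L^{-\gamma},\quad R:=L^\vare,\quad
 \eta:=\frac1{R^2L},\quad\lambda:=\frac1{RL},\quad u_0:=\frac1{16\eta N}.
\]
Call $u$ \emph{extreme} if $\bar u<u_0$. Call an event \emph{negligible} if its probability is $O(L^{-s})$ for every $s>0$, uniformly in the mean and the distribution.

Split $[N,2N]\cap\NN$ into at most $2/\eta$ blocks of diameter at most $\eta N$. Fix a block $J$, and let $T=T_m(\delta)$, $m\in J$, be the largest of the half-lines $T_n(\delta)$, $n\in J$. The symmetric set
\[
 A:=\{v\in(0,1)^m:M^*(v)\in T\}
\]
has Lebesgue measure at most $\delta$. For $n\in J$, let $E_n$ be the event that
\[
 \mu_n\in T,\qquad\max_{i\leq n}U_i\leq1-\frac\lambda N,\qquad
 \text{at most $\frac1{2\eta}$ of $U_1,\ldots,U_n$ are extreme.}
\]
We shall prove that, for every $s>0$,
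\begin{equation}\label{block}
 \PP\Big(\bigcup_{n\in J}E_n\Big)\leq C\lambda^{-1}\delta^{1-\vare}+O(L^{-s}).
\end{equation}
This suffices. Indeed, $\PP(\max_{i\leq2N}U_i>1-\lambda/N)\leq2\lambda$. The number of extreme points among $U_1,\ldots,U_{2N}$ is binomial with mean $1/(4\eta)$, so it exceeds $1/(2\eta)$ only on a negligible event. Summing \eqref{block} over the blocks therefore bounds the left side of \eqref{mon_max} by
\[
 C\lambda+C\eta^{-1}\lambda^{-1}\delta^{1-\vare}
 =CL^{-1-\vare}+CL^{2+3\vare-\gamma(1-\vare)}\leq CL^{-1-\vare}.
\]

\emph{Step 1: matching the extreme points.}
Let $G_n$ be the event that no $U_i$ with $\min(n,m)<i\leq\max(n,m)$ is extreme. We claim that
\begin{equation}\label{step1}
 \PP\Big(\bigcup_{n\in J}E_n\Big)\leq4\PP\Big(\bigcup_{n\in J}(E_n\cap G_n)\Big).
\end{equation}
For the indices $n\leq m$, condition on $n$ being the first index in $J$ at which $E_n$ occurs. This event is independent of $G_n$, and $\PP(G_n)\geq1-2u_0\eta N\geq1/2$. For the indices $n\geq m$, condition on $n$ being the last such index. This event is invariant under permutations of $U_1,\ldots,U_n$. Given it, the expected number of extreme points among $U_{m+1},\ldots,U_n$ is at most $(n-m)/(2\eta n)\leq1/2$. So $G_n$ again has conditional probability at least $1/2$. Adding the two cases gives \eqref{step1}.

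\emph{Step 2: comparing $F_m$ with $F_n$.}
Apply Lemma \ref{Lem_emp} twice, with $R/2$ in place of $R$. First take $\ell=2N$, and then take $\ell=\eta N$ for the variables following the index $\min J$. Outside a negligible event, for all $n\in J$ and $\bar u\geq u_0$,
\[
 |\alpha_n(u)|\leq R\sqrt{N\bar u},\qquad|\alpha_m(u)-\alpha_n(u)|\leq R\sqrt{\eta N\bar u}.
\]
We have $m(F_m-F_n)=\alpha_m-\alpha_n+(1-m/n)\alpha_n$, with $|1-m/n|\leq\eta$. As $R\sqrt\eta=L^{-1/2}$, it follows that
\begin{equation}\label{bulk}
 m(F_m(u)-F_n(u))\leq2\sqrt{N\bar u/L}\qquad\text{if }\bar u\geq u_0.
\end{equation}
On $E_n\cap G_n$ we have $mF_m(u)=nF_n(u)\leq1/(2\eta)$ for $u<u_0$. The same holds with $1-F_m$ and $1-F_n$ for $u>1-u_0$. Hence, on this event,
\begin{equation}\label{ends}
 m|F_m(u)-F_n(u)|\leq\frac{|1-m/n|}{2\eta}\leq1\qquad\text{if }\bar u<u_0.
\end{equation}

\emph{Step 3: a dominating sample of size $m$.}
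For $0<u\leq1/2$ put
\[
 q(u):=\frac6{\sqrt{NL\max(u,u_0)}}\leq\frac{24}{RL}\leq\frac12.
\]
Independently for each $i\leq m$ with $U_i<1/2$, move $U_i$ to $1-U_i$ with probability $q(U_i)$. Call the resulting sample $V=(V_1,\ldots,V_m)$.

For $u_0\leq v\leq1/2$, let $K(v)$ be the number of moved points with $U_i<v$. It is binomial, with mean at least $Nvq(v)=6\sqrt{Nv/L}\geq R$. By Chernoff's bound, outside a negligible event $K(v)$ is at least half of its mean at each of the $O(L)$ points $v=2^ju_0\leq1/2$, $j\geq0$. Since $K$ is nondecreasing, we then have $K(v)\geq2\sqrt{Nv/L}$ for all $v\in[u_0,1/2]$.

No point moves down, and each moved point with $U_i<\bar u$ passes from below $u$ to above $u$. So \eqref{bulk} and \eqref{ends} show that, outside a negligible event which does not depend on $n$,
\[
 mF_V\leq mF_n+1\qquad\text{on }E_n\cap G_n.
\]
Now replace the smallest entry of $V$ by an independent variable $W'$, uniform on $(1-\lambda/N,1)$, and call the result $W$. For $u\leq1-\lambda/N$ we have $mF_W(u)=(mF_V(u)-1)^+$. For larger $u$ we have $F_n(u)=1$ on $E_n$. Thus the last display gives $F_W\leq F_n$, so that $M^*(W)\geq\mu_n$ and $W\in A$. Consequently,
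\begin{equation}\label{step3}
 \PP\Big(\bigcup_{n\in J}(E_n\cap G_n)\Big)\leq\PP(W\in A)+O(L^{-s}).
\end{equation}

\emph{Step 4: the probability that $W\in A$.}
The $V_i$ are i.i.d. Their density is $g(u)=1-q(u)$ for $u<1/2$ and $g(u)=1+q(1-u)$ for $u>1/2$. Thus $1/2\leq g\leq2$, and
\[
 \int_0^1(g-1)^2\,\dd u=\frac{72}{NL}\Big(1+\ln\frac1{2u_0}\Big)\leq\frac CN.
\]
Let $r:=2/\vare$. Taylor's formula gives $\int g^r\,\dd u\leq1+C/N$. Since $m\leq2N$, the joint density of $V$ has bounded $L^r$-norm. By H\"older's inequality,
\begin{equation}\label{holder}
 \PP(V\in A)\leq C\delta^{1-1/r}.
\end{equation}

Put $V_*:=\min(V_2,\ldots,V_m)$. Let $V_{(2)}$ be the second smallest entry of $V$, so that $V_*\leq V_{(2)}$. Let $H$ be the number of entries of $V$ in $(1-\lambda/N,1)$. We have $\PP(V_1<v)\leq v$, and $g\geq1$ on that interval. Using the symmetry of $A$, we obtain
\begin{align*}
 \PP(W\in A)&=m\PP\big(V_1<V_*,\ (W',V_2,\ldots,V_m)\in A\big)\\
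 &\leq m\EE\big(V_*\bone_A(W',V_2,\ldots,V_m)\big)\\
 &\leq\frac{mN}\lambda\EE\big(V_{(2)}\bone_{\{V_1>1-\lambda/N\}}\bone_A(V)\big)
 =\frac1\lambda\EE\big(NV_{(2)}H\bone_A(V)\big).
\end{align*}
The variable $H$ is binomial with mean at most $4$. Also $\PP(NV_{(2)}>z)\leq C\ee^{-cz}$, because $g\geq1/2$. So every moment of $NV_{(2)}H$ is bounded. H\"older's inequality and \eqref{holder} give
\[
 \PP(W\in A)\leq C\lambda^{-1}\delta^{(1-1/r)^2}\leq C\lambda^{-1}\delta^{1-\vare}.
\]
Together with \eqref{step1} and \eqref{step3}, this proves \eqref{block}.
\proofend

The proof loses two factors of order about $\ln N$. The factor $1/\eta$ comes from the number of dyadic scales of $\bar u$, and the factor $1/\lambda$ is the cost of adding one large observation. Example \ref{Ex_3} shows that both losses can occur together. Both disappear if the mean ignores a fixed proportion of the sample at each end.

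\begin{Thm}\label{Thm_trim}
Let $\kappa\in(0,1/2)$, and suppose that $M(x)\leq M(y)$ whenever $F_x^{-1}\leq F_y^{-1}$ on $[\kappa,1-\kappa]$. Then $\Lambda\leq1$ for every distribution, and $\Lambda=1$ under \eqref{atoms}.
\end{Thm}

\noindent{\bf Proof.}
Let $\gamma>1$, and choose $\vare\in(0,1)$ with $\gamma(1-\vare)>1+2\vare$. Define $L,\delta,R,J,T,m$ and $A$ as above, but now with $\eta:=R^{-2}$. By Lemma \ref{Lem_emp}, as in Step 2, the following holds for all $n\in J$ outside a negligible event:
\[
 F_n(\kappa/2)<\kappa,\qquad F_n(1-\kappa/2)>1-\kappa,\qquad
 m(F_m-F_n)\leq2\sqrt N\ \text{ on }[\kappa/2,1-\kappa/2].
\]
Form $V$ by moving each $U_i<\kappa/2$, $i\leq m$, to $1-U_i$ with probability $8/(\kappa\sqrt N)$. Outside a negligible event, at least $2\sqrt N$ points move. Then $F_V\leq F_n$ on $[\kappa/2,1-\kappa/2]$, and hence $F_V^{-1}\geq F_n^{-1}$ on $[\kappa,1-\kappa]$. So $\mu_n\in T$ implies $V\in A$.

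The density $g$ of $V_1$ again satisfies $\int(g-1)^2\,\dd u\leq C/N$, so \eqref{holder} holds. Summing over the blocks, we bound the left side of \eqref{mon_max} by $CL^{2\vare-\gamma(1-\vare)}$. This is summable along $N=2^k$.
\proofend

\section{Central limit theorem for monotone means}\label{sec_clt}

A monotone mean need not be asymptotically normal, even for a uniform distribution: take the larger of the arithmetic mean and the median. We show that, for each mean, such distributions are exceptional.

Let $I$ be open, and let $\cQ$ be the open set of all $Q\in C^1[0,1]$ with $Q'>0$ and values in $I$. Its elements are the quantile functions of the distributions with a positive continuous density on a compact subinterval of $I$. We use the following theorem of Borwein and Wang \cite[Theorem 9]{BorWan}. A real function on a separable Banach space which is nondecreasing with respect to a closed convex cone with nonempty interior is G\^ateaux differentiable outside an Aronszajn null Borel set. Such a set is null for every Gaussian measure with full support \cite[Chapter 6]{BenLin}.

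\begin{Thm}\label{Thm_clt}
For every monotone mean $M$ on an open interval $I$, there is a Borel set $\cN\subset C^1[0,1]$, null for every Gaussian measure on $C^1[0,1]$ with full support, with the following property. If the quantile function of $\xi_1$ belongs to $\cQ\setminus\cN$, then there are $\theta\in I$ and $\sigma\geq0$ such that $\sqrt n(\mu_n-\theta)$ converges in distribution to the centered normal law with variance $\sigma^2$, and almost surely
\[
 \limsup_{n\to\infty}\frac{\pm(\mu_n-\theta)}{\sqrt{2n^{-1}\ln\ln n}}=\sigma.
\]
\end{Thm}

\noindent{\bf Proof.}
For rational $a<b$ in $I$ and $f\in C[0,1]$, put
\[
 \Theta_{a,b}(f):=\sup\{M(x):x\text{ has entries in }[a,b],\ F_x^{-1}\leq\max(f,a)\}.
\]
This is a real function on $C[0,1]$, nondecreasing for the pointwise order. Let $\cN$ be the union of the exceptional sets of these countably many functions, intersected with $C^1[0,1]$. A Gaussian measure with full support in $C^1[0,1]$ also has full support in $C[0,1]$, so it vanishes on $\cN$.

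Let $Q\in\cQ\setminus\cN$, and choose $a<Q(0)$ and $b>Q(1)$. Put $\theta:=\Theta_{a,b}(Q)$. The derivative of $\Theta_{a,b}$ at $Q$ is a positive functional, hence a finite measure $\nu$ on $[0,1]$. Fix $\vare>0$ and a finite set $K\subset C[0,1]$. Suppose that a sample in $[a,b]$ satisfies $F_x^{-1}=Q+th$, where $\|h-f\|_\infty\leq\vare$ for some $f\in K$. For all sufficiently small $t>0$, \eqref{st} gives
\[
 \Theta_{a,b}(Q+t(f-\vare))\leq M(x)\leq\Theta_{a,b}(Q+t(f+\vare)),
\]
and therefore
\begin{equation}\label{lin}
 \Big|M(x)-\theta-t\int h\,\dd\nu\Big|\leq(2\nu([0,1])+1)\,\vare t.
\end{equation}

Write $\xi_i=Q(U_i)$, and let $F_n$ be as in Section \ref{sec_mon}. We use three classical results on the uniform empirical process, all in \cite{ShoWel}. By Kiefer's theorem, $\sup_u|F_n^{-1}(u)+F_n(u)-2u|=o(n^{-1/2})$ almost surely. Hence, uniformly in $u$,
\[
 Q(F_n^{-1}(u))=Q(u)+Q'(u)(u-F_n(u))+o\Big(n^{-1/2}+\sup_v|F_n(v)-v|\Big).
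\]
Take $x=(\xi_1,\ldots,\xi_n)$. For $t=n^{-1/2}$, Donsker's theorem provides a finite $K$ such that \eqref{lin} applies with probability at least $1-\vare$ for large $n$. For $t=(n^{-1}\ln\ln n)^{1/2}$, Finkelstein's compact law of the iterated logarithm provides a finite $K$ such that, almost surely, \eqref{lin} applies for all large $n$. Thus
\[
 \mu_n=\theta+\frac1n\sum_{i=1}^n\int Q'(u)\big(u-\bone_{\{U_i\leq u\}}\big)\,\nu(\dd u)+r_n,
\]
where $\sqrt n\,r_n\to0$ in probability and $r_n=o((n^{-1}\ln\ln n)^{1/2})$ almost surely. The summands are bounded, centered and i.i.d. Both claims follow, with $\sigma^2$ equal to their variance.
\proofend

The case $\sigma=0$ cannot be excluded, as $M(x)=\max x$ shows.

\section{Examples for the sharpness of the constants}\label{sec_ex}

Symmetry and repetition invariance alone give no upper bound.

\begin{Ex}
Let $M(x):=\min x+(\max x-\min x)\,v(x)$, where $v(x)$ is the fractional part of the sum of the distinct values in $x$. Let $\xi_1$ be uniform on $(0,1)$. Then the variables $v_n:=v(\xi_1,\ldots,\xi_n)$ are independent and uniform, and $\PP(|\mu_n-v_n|>n^{-1/2})\leq2\ee^{-\sqrt n}$. So the event $\{\mu_n\geq1-2n^{-1/2}\}$ has probability $O(n^{-1/2})$ and occurs infinitely often. Hence $\Lambda=\infty$.
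\proofend
\end{Ex}

The two extremal examples use the same distribution on $I=[1,\infty)$. Let $\beta_{i,l}$, $i,l\in\NN$, be independent Bernoulli variables with means $\pi_l:=(l!)^{-18}$, and put
\[
 \xi_i:=\max\{l:\beta_{i,l}=1\},\qquad\theta_l:=\PP(\xi_1\geq l),\qquad N_k:=\frac{(k!)^{18}}k.
\]
Then $0\leq\theta_l-\pi_l\leq2\pi_{l+1}$, $N_k\pi_k=1/k$, and $\ln\ln n\sim\ln k$ for $N_k\leq n\leq3N_k$. In what follows $k$ is sufficiently large. For $l\in\cL_k:=\{l\in\NN:k/2<l<k\}$, let
\[
 \sigma_l:=\sqrt{N_k\pi_l},\qquad
 Y_l(n):=\sum_{2N_{k-1}<i\leq n}(\beta_{i,l}-\pi_l),\qquad
 Z_l(n):=\sum_{i\leq n}(\bone_{\{\xi_i\geq l\}}-\theta_l),
\]
where the dependence on $k$ is suppressed. The processes $Y_l$ are independent, and $\sigma_l\geq k^8$. For $N_k\leq n\leq2N_k$, the variance of $Y_l(n)$ lies between $\sigma_l^2/2$ and $2\sigma_l^2$. By the Berry--Esseen theorem, its distribution function is within $O(k^{-8})$ of the centered normal one with the same variance.

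\begin{Lem}\label{Lem_agree}
Let $l\in\cL_k$, $N_k\leq n\leq2N_k$ and $y\in\RR$. With probability at least $1-Ck^{-6}$, for all $0\leq j\leq2^k$ the inequality $Z_l(n+j)>y\sigma_l$ is equivalent to $Y_l(n)>y\sigma_l$.
\end{Lem}

\noindent{\bf Proof.}
The difference $\bone_{\{\xi_i\geq l\}}-\beta_{i,l}$ is a Bernoulli variable with mean at most $Ck^{-18}\pi_l$. Also $2N_{k-1}+2^k\leq Ck^{-18}N_k$. Computing variances and using Doob's inequality, we get
\[
 \EE\max_{0\leq j\leq2^k}(Z_l(n+j)-Y_l(n))^2\leq Ck^{-18}\sigma_l^2.
\]
So, with probability at least $1-Ck^{-6}$, all these differences are at most $k^{-6}\sigma_l$ in absolute value. By the normal approximation, $\PP(|Y_l(n)-y\sigma_l|\leq k^{-6}\sigma_l)\leq Ck^{-6}$.
\proofend

We shall also use the following three facts.
\begin{enumerate}[(a)]
\item The probability that $\xi_i>k$ for some $i\leq3N_k$ is $O(k^{-19})$. Almost surely this happens for only finitely many $k$.
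\item The number of $i\leq3N_k$ with $\beta_{i,k}=1$ is independent of the processes $Y_l$, $l\in\cL_k$. It is at least one with probability $O(1/k)$, and at least two with probability $O(1/k^2)$.
\item Let $O_k$ be the event that $\beta_{i,k}=1$ for some $2N_{k-1}<i\leq N_k$. Let $B_k$ be an event determined by $Y_l(n)$, $l\in\cL_k$, $n\leq2N_k$, with $\PP(B_k)\geq c$. The events $O_k\cap B_k$ depend on disjoint sets of indices $i$, and their probabilities are at least $c/k$. So almost surely infinitely many of them occur.
\end{enumerate}

\begin{Ex}[A strictly increasing deviation mean with $\Lambda=2$]\label{Ex_2}
Let $a_k:=2^{N_k}$, and for every $k\in\NN$ put
\[
 g_k(x):=-a_k\bone_{\{x\leq k-1\}}+a_{\lfloor x\rfloor+1}\bone_{\{x\geq k+1\}},\qquad x\in I.
\]
For large $k$, define $y$ by $\Phi(-y)=1/k$. For $n=N_k+l$ with $l\in\cL_k$, let $t_n:=k-1+1/n$ and $b_l:=\lfloor n\theta_l+y\sigma_l\rfloor+\frac12\in(0,n)$. Put
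\[
 h_n(x):=a_k\Big(\sqrt n\,\bone_{\{x\geq k\}}-\frac1{\sqrt n}+n^{-5/2}\Big(\bone_{\{x\geq l\}}-\frac{b_l}n\Big)\Big)
\]
if $x\leq k-1$ or $k\leq x<k+1$, and put $h_n(x):=g_k(x)$ otherwise. All these functions are nondecreasing. The rapid growth of $a_k$ gives $g_{k-1}\geq h_n\geq g_k$. For fixed $k$ we also have $h_n\leq h_{n+1}$, because $n^{-1/2}-(n+1)^{-1/2}>2n^{-5/2}$.

Set $D_0(x,k):=g_k(x)$ and $D_0(x,t_n):=h_n(x)$, and interpolate linearly in $t$ between consecutive nodes. Then $D_0$ is nondecreasing in $x$, and it is continuous and nonincreasing in $t$. It vanishes on the diagonal, since $g_k(k)=0$ and since $g_{k-1}$, $h_n$ and $g_k$ all vanish on $(k-1,k)$. So $D(x,t):=D_0(x,t)+x-t$ is a deviation. Its mean is strictly increasing in each variable, and is thus both internal and monotone.

Let $n=N_k+l$, and suppose that $\xi_1,\ldots,\xi_n\leq k$. Let $K$ of them equal $k$, and let $K_l$ of them be at least $l$. Then
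\[
 \sum_{i=1}^nD(\xi_i,t_n)=a_k\big(\sqrt n\,(K-1)+n^{-5/2}(K_l-b_l)\big)+\sum_{i=1}^n(\xi_i-t_n).
\]
Here $1/2\leq|K_l-b_l|\leq n$. The last sum is at most $nk$ in absolute value, so it does not affect the sign. Hence $\mu_n>t_n$ if and only if either $K\geq2$, or $K=1$ and $Z_l(n)>y\sigma_l$.

Since $\var Y_l(N_k)=(1+O(k^{-18}))\sigma_l^2$, we have $\PP(Y_l(N_k)>y\sigma_l)\sim1/k$ uniformly in $l$. By (a), (b) and Lemma \ref{Lem_agree}, it follows that $\PP(\mu_n>t_n)\leq Ck^{-2}$.

By independence, the event $B_k:=\{Y_l(N_k)>y\sigma_l\text{ for some }l\in\cL_k\}$ has probability at least $c$. The exceptional probabilities in Lemma \ref{Lem_agree} are summable over $k$ and $l$. So, almost surely, for large $k$ the event $O_k\cap B_k$ implies that $\mu_n>t_n$ for some $n=N_k+l$, and then $p_n\leq Ck^{-2}$. By (c) this happens for infinitely many $k$. Hence $\Lambda\geq2$, and equality holds by Theorem \ref{Thm_int}.
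\proofend
\end{Ex}

The next example gains a further factor of about $k$ from an increasing event which is very sensitive to new observations. The random choice of sets in it is Talagrand's construction \cite{Tal}, whose noise sensitivity was studied by Mossel and O'Donnell \cite{MosODo}.

\begin{Ex}[A continuous monotone mean with $\Lambda=3$]\label{Ex_3}
Put $d:=|\cL_k|$ and
\[
 w:=\Big\lfloor\frac{\sqrt k}{\ln k}\Big\rfloor,\qquad
 r:=\Big\lfloor\frac k{(\ln k)^6}\Big\rfloor,\qquad
 s:=\Big\lfloor\frac{2^w}r\Big\rfloor.
\]
For $1\leq i\leq r$, let $n_i:=N_k+i\lfloor N_k/r\rfloor$ and $P_i:=\{l\in\cL_k:Y_l(n_i)>0\}$. We first show that there are deterministic $w$-element sets $S_1,\ldots,S_s\subset\cL_k$ for which
\begin{equation}\label{hit}
 B_k:=\{S_j\subset P_i\text{ for some }i\leq r,\ j\leq s\}\quad\text{satisfies}\quad\PP(B_k)\geq c.
\end{equation}
The Berry--Esseen theorem gives $\PP(l\in P_i)=\frac12+O(k^{-8})$. For $i<i'$ it also gives
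\[
 \PP(l\in P_i\setminus P_{i'})\geq
 \PP\Big(0<Y_l(n_i)\leq\frac{\sigma_l}{\sqrt r}\Big)
 \PP\Big(Y_l(n_{i'})-Y_l(n_i)\leq-\frac{\sigma_l}{\sqrt r}\Big)\geq\frac c{\sqrt r}.
\]
We use independence in $l$, Hoeffding's inequality and a union bound. With probability tending to one, for all $i\neq i'$,
\[
 \frac{|P_i|}d\geq\frac12-\frac{\ln k}{\sqrt k},\qquad
 \frac{|P_i\cap P_{i'}|}d\leq\frac12-\frac{c(\ln k)^3}{\sqrt k}.
\]
Fix sets $P_i$ with these properties. A uniformly chosen $w$-element set $S\subset\cL_k$ satisfies
\begin{align*}
 \PP(S\subset P_i)&\geq\big((|P_i|-w)/d\big)^w\geq c\,2^{-w},\\
 \PP(S\subset P_i\cap P_{i'})&\leq\big(|P_i\cap P_{i'}|/d\big)^w\leq2^{-w}\ee^{-c(\ln k)^2}.
\end{align*}
By Bonferroni's inequality, $S$ lies in some $P_i$ with probability at least $cr2^{-w}$. Among $s$ independent choices of $S$, at least one therefore does so with probability at least $c$. Fubini's theorem yields deterministic sets satisfying \eqref{hit}.

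Next we define the mean. Let $\cT_k$ consist of the distinct integers $n=n_i+j$, where $1\leq i\leq r$ and $1\leq j\leq s$. For such an $n$, put $t_n:=k-1+1/n$. For a sample $x$ of positive integers, let $f_x(l)$ be the proportion of its entries that are at least $l$. Define
\[
 V_n:=\{x:f_x(k)\geq1/n\text{ and }f_x(l)>\theta_l\text{ for all }l\in S_j\},
\]
and let $M(x)$ be the largest of the number $\min x$ and the numbers $t_n$ with $n\in\bigcup_k\cT_k$ and $x\in V_n$. If $x\in V_n$ and $n\in\cT_k$, then $t_n<k\leq\max x$. So the maximum is over a finite set, and $M$ is a monotone mean on integer samples. Extend it by
\[
 M(x_1,\ldots,x_n):=\int_0^1M(\lfloor x_1+v\rfloor,\ldots,\lfloor x_n+v\rfloor)\,\dd v.
\]
Since $\int_0^1\lfloor z+v\rfloor\,\dd v=z$, this is a monotone mean on $I$. By dominated convergence it is continuous on each $I^n$.

Let $n=n_i+j\in\cT_k$. By (a) and Lemma \ref{Lem_agree}, the following holds outside an event of probability $O(k^{-5})$: none of $\xi_1,\ldots,\xi_n$ exceeds $k$, we have $\xi_1<k$, and
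\begin{equation}\label{pattern}
 \{l\in\cL_k:Z_l(n)>0\}=P_i.
\end{equation}
In that case, $\mu_n\geq t_n$ requires the sample to lie in $V_{n'}$ for some $n'\in\cT_k$ with $n'\leq n$. If $n'=n$, then $S_j\subset P_i$. If $n'<n$, then at least two observations equal $k$, and $P_i$ contains one of $S_1,\ldots,S_s$. Each of these inclusions has probability at most $C2^{-w}$. By (b),
\[
 \PP(\mu_n\geq t_n)\leq C\big(k^{-5}+2^{-w}+k^{-2}s\,2^{-w}\big)\leq\frac{C(\ln k)^6}{k^3}.
\]

Finally, $\sum_krdk^{-6}<\infty$. By Lemma \ref{Lem_agree}, almost surely \eqref{pattern} holds for all large $k$ and all $n\in\cT_k$. Then $O_k\cap B_k$ implies that $(\xi_1,\ldots,\xi_n)\in V_n$ for some $n\in\cT_k$. For this $n$ we have $\mu_n\geq t_n$, and so $p_n\leq C(\ln k)^6k^{-3}$. By (c) this happens for infinitely many $k$. Hence $\Lambda\geq3$, and equality holds by Theorem \ref{Thm_mon}.
\proofend
\end{Ex}

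\appendix
\section{Appendix: Auxiliary results}

The first lemma rests on a known correlation bound for symmetric statistics, see Efron and Stein \cite{EfrSte} and Dembo, Kagan and Shepp \cite{DKS}.

\begin{Lem}\label{Lem_BC}
Let $n_{k+1}\geq2n_k$, and let $\bone_{A_k}$ be a symmetric measurable function of $\xi_1,\ldots,\xi_{n_k}$. If $\sum_k\PP(A_k)=\infty$, then almost surely infinitely many $A_k$ occur.
\end{Lem}

\noindent{\bf Proof.}
Let $X$ be a square integrable symmetric function of $\xi_1,\ldots,\xi_n$. In its Hoeffding decomposition, all terms of order $j$ have the same variance $v_j$. Hence, for $m\leq n$,
\[
 \var\EE(X\,|\,\xi_1,\ldots,\xi_m)=\sum_{j\geq1}\binom mjv_j
 \leq\frac mn\sum_{j\geq1}\binom njv_j=\frac mn\var X.
\]
It follows that $\cov(\bone_{A_k},\bone_{A_l})\leq2^{-|k-l|/2}\sqrt{\PP(A_k)\PP(A_l)}$. So the variance of $\sum_{k\leq K}\bone_{A_k}$ is at most six times its expectation. By Chebyshev's inequality, this sum tends to infinity in probability. As it is nondecreasing in $K$, it does so almost surely.
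\proofend

\begin{Lem}\label{Lem_emp}
Let $U_1,U_2,\ldots$ be independent and uniform on $(0,1)$. Put $\alpha_n(u):=\sum_{i\leq n}(\bone_{\{U_i\leq u\}}-u)$ and $\bar u:=\min(u,1-u)$. For every $s\geq2$ there is $C_s$ such that, for all $\ell\geq2$ and $R>0$,
\[
 \PP\Big(|\alpha_n(u)|>R\sqrt{\ell\bar u}\ \text{ for some $n\leq\ell$ and some $u$ with }\bar u\geq\frac1{16\ell}\Big)\leq\frac{C_s\ln\ell}{R^s}.
\]
\end{Lem}

\noindent{\bf Proof.}
Let $1/(16\ell)\leq v\leq1/2$. The process $\alpha_n(u)/(1-u)$ is a martingale in $u$, and $\sup_{u\leq v}|\alpha_n(u)|$ is a submartingale in $n$. Two applications of Doob's inequality, followed by Rosenthal's inequality, give
\[
 \EE\max_{n\leq\ell}\sup_{u\leq v}|\alpha_n(u)|^s\leq C_s\big((\ell v)^{s/2}+\ell v\big)\leq C_s(\ell v)^{s/2}.
\]
Apply Markov's inequality on each of the $O(\ln\ell)$ intervals $(v/2,v]$ with $v=2^{-j}$ in this range. For $u>1/2$, replace $U_i$ by $1-U_i$.
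\proofend

\end{document}
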